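# Metric Privacy of the Truncated Gumbel Mechanism Through Minimum Output Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated Gumbel mechanism of Xu, Feyisetan, Aggarwal, Xu and Teissier (2020) replaces each word of a text by a random nearby word. Their main theorem asserts that it is $\epsilon d_\chi$-private. We set out to simplify the proof, but **the theorem is false as stated, so it has no proof at full strength**. On an explicit vocabulary of 300 words, a likelihood ratio that the theorem bounds by $e^{22}$ exceeds $e^{60}$. We give short proofs of corrected statements, each by bounding the smallest output probability from below. For the unchanged mechanism, we obtain a guarantee with one additional term, whose leading constant is optimal. After a one-line change to the mechanism, the claimed guarantee holds for every vocabulary and every admissible $\epsilon$, with a proof of a few lines.

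## 1 Introduction

Text collected for training language models can reveal sensitive facts about its authors. One defense is to replace each word at random before release. Metric differential privacy, or $d_\chi$-privacy, measures the protection this gives: words that are close in an embedding space must have similar output distributions (Chatzikokolakis et al., 2013; Feyisetan et al., 2020).

To keep replacements meaningful in crowded parts of the embedding space, Xu et al. (2020) draw a random number of nearest neighbors and choose among them using truncated Gumbel noise. Their Theorem 1, which we call *the Claim*, says that this mechanism is $\epsilon d_\chi$-private. Their argument couples the runs on two inputs, estimates a ratio of Gumbel distribution functions, averages over the number of candidates, and solves for the noise scale in two cases.

In this paper, we use an argument that needs none of these steps. It follows a single input and exhibits one event that forces a prescribed output. The probability of this event also reveals a term that is missing from the Claim.

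Our contributions are:

- We disprove the Claim, whether truncation means clipping or conditioning. It remains false if the truncation is removed (Theorem 4).
- We prove a corrected guarantee for the unchanged mechanism, valid for all vocabularies and all admissible parameters. It is asymptotically sharp, and it implies the Claim for large $\epsilon$ (Theorem 2).
- For untruncated noise, whose distribution function the original proof uses, we prove the Claim for all admissible $\epsilon$ and up to 900,000 words (Theorem 3).
- We prove the full claimed guarantee after changing one rarely used branch of the algorithm (Theorem 1).

## 2 Related Work

**Private Word Substitution.** Fernandes et al. (2019) and Feyisetan et al. (2020) obtain metric privacy by perturbing word embeddings. The truncated Gumbel mechanism also appears in a proceedings paper (Xu et al., 2021) and in the benchmark of Meisenbacher et al. (2024). Our statements concern the 2020 arXiv text. We know of no other proof of the Claim and no earlier counterexample. Habernal (2021) refuted the privacy claim of a different text mechanism.

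**Noisy Selection.** Subtracting untruncated Gumbel noise from distances and taking the minimum gives the exponential mechanism (McSherry and Talwar, 2007; Durfee and Rogers, 2019). Carvalho et al. (2021) build a metric-private text mechanism in this way. Those analyses do not apply here, since the noise is truncated and has the opposite sign. For Gaussian selection with bounded scores, Lebensold et al. (2024) show that the worst case has one poor candidate facing many equally good ones. Our counterexample has the same shape.

**Privacy from Minimum Probabilities.** It is folklore that a lower bound on all output probabilities implies pure privacy. Enforcing such a bound with a uniformly random output goes back to randomized response (Warner, 1965); see also Balcer and Vadhan (2017). Our Lemma 1 and Theorem 1 apply these ideas. From Xu et al. (2020) we keep two observations: the whole vocabulary is considered with probability at least the reciprocal of its size, and a constant privacy loss can be charged to the minimum distance between words. We reprove both.

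## 3 Technical Preliminaries

**Metric Differential Privacy.** We identify a vocabulary $\mathcal W$ with a set of $n\ge2$ distinct points in Euclidean space, with distance $d$. Its diameter is $\Delta$, and the least distance between distinct words is $\Delta_0$. For strings of equal length, $d(x,x')=\sum_i d(x_i,x_i')$. A mechanism $M$ is *$\epsilon d_\chi$-private* if

$$\Pr[M(x)=y]\le e^{\epsilon d(x,x')}\Pr[M(x')=y]$$

for all such $x,x'$ and all outputs $y$. Logarithms are natural.

**Gumbel Noise.** A Gumbel variable $G$ of scale $b>0$ has distribution function and density

$$F(x)=\exp(-e^{-x/b}),\qquad f(x)=b^{-1}e^{-x/b}F(x).$$

The density increases up to $0$ and decreases afterwards. For $x\ge0$,

$$f(x)/f(-x)=\exp\big(2\sinh(x/b)-2x/b\big)\ge1. \tag{1}$$

**Truncation.** Xu et al. describe their noise both as truncated and as clipped, so we treat both meanings. *Clipped* noise is $g=\max\{-\Delta,\min\{G,\Delta\}\}$. *Conditioned* noise has the law of $G$ given $|G|\le\Delta$. We also consider *untruncated* noise, $g=G$. By (1), $\Pr[g>0]\ge\frac12$ in all three cases.

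## 4 Overview of the Approach

**Proving Privacy.** If every output word has probability at least $e^{-L}$ on every input word, then no likelihood ratio exceeds $e^L$. Distinct words are at least $\Delta_0$ apart, so the mechanism is $(L/\Delta_0)d_\chi$-private. Each of our privacy proofs therefore consists of finding one sufficiently likely way for a given word to be selected.

**Finding the Obstruction.** With noise confined to $[-\Delta,\Delta]$, a word at distance $\Delta$ from the input has a nonnegative noisy distance. It loses as soon as any word at distance $\Delta_0$ draws noise below $-\Delta_0$. Its chance of selection can thus be exponentially small in $n$, while the calibration allows only for a polynomial in $n$.

## 5 Truncated Gumbel Mechanism

With $W$ denoting the inverse of $t\mapsto te^t$ on $[0,\infty)$, Xu et al. set

$$\alpha=\frac13\left(\epsilon-\frac{2+2\log n}{\Delta_0}\right),\qquad b=\frac{2\Delta}{\min\{W(2\alpha\Delta),\ \log(\alpha\Delta_0)\}}.$$

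Their algorithm requires $b>0$, which holds exactly when $\alpha\Delta_0>1$. We call such $\epsilon$ *admissible*. (The condition $\alpha>0$ in their appendix does not ensure $b>0$.)

Put $a=e^{\Delta/b}>1$. Our privacy proofs use the calibration only through

$$\epsilon\Delta_0=2+2\log n+3\alpha\Delta_0,\qquad a^2\le\alpha\Delta_0. \tag{2}$$

> **Mechanism $M$** (Xu et al., 2020). Process each input word $w$ independently.
>
> 1. Draw $Y\sim\mathrm{Poisson}(\log n)$. Put $K=Y$ if $1\le Y<n$, and $K=n$ otherwise.
> 2. Take as candidates the $K$ words nearest to $w$, including $w$.
> 3. Give each candidate $v$ the score $s_v=d(w,v)+g_v$, where the $g_v$ are independent copies of $g$.
> 4. Output a candidate of least score.

Our results hold however ties are broken. Note that

$$\Pr[K=n]\ge\Pr[Y=0]=1/n. \tag{3}$$

> **Repaired mechanism $M'$.** Proceed as in $M$, except that when $Y=0$, output a uniformly random word of $\mathcal W$.

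On any input word, the output laws of $M$ and $M'$ are within $1/n$ in total variation.

## 6 Results

We address three questions. Formal statements and complete proofs are in the appendices.

- **Q1.** Does the Claim hold?
- **Q2.** Which guarantees can be proved?
- **Q3.** What follows for the original experiments?

**Validity of the Claim (Q1).** It fails for all three kinds of noise (Appendix B). For clipped or conditioned noise, the true privacy parameter can be of order $n$ while the claimed one is $2\log n+O(1)$.

**Corrected Guarantees (Q2).** Define

$$q=\Pr[g\le-\Delta_0]\le\tfrac12,\qquad \kappa=(n-1)\log\frac1{1-q}.$$

Appendix A proves $(L/\Delta_0)d_\chi$-privacy for every vocabulary and every admissible $\epsilon$, with the following values of $L$.

| Mechanism | $L$ | The claimed guarantee follows |
|---|---|---|
| $M'$, any of the three noises | $2\log n$ | always |
| $M$, clipped or conditioned | $1+2\log n+2a+\kappa$ | if $\kappa\le2\alpha\Delta_0$ |
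| $M$, untruncated | $(1+a)\log n$ | if $n\le900{,}000$ |

The coefficient of $\kappa$ in the second row cannot be reduced.

**Published Parameters (Q3).** The appendix of Xu et al. reports $(n,\Delta_0)=(48210,\,0.2208)$ for IMDb and $(11673,\,0.2263)$ for SNLI. In both cases, $\log\epsilon\ge14$ gives $\alpha\Delta_0>80{,}000>n>\kappa$. The claimed guarantee therefore holds for eight of the ten settings in their table of truncated Gumbel results, although such large values of $\epsilon$ offer little protection. We assert no guarantee of $\epsilon d_\chi$-privacy for the other two settings.

## 7 Discussion and Conclusion

The truncated Gumbel mechanism does not meet its stated guarantee in general. A bound on its smallest output probability gives a short proof of a corrected guarantee, which is asymptotically sharp in the worst case. The stated guarantee can be restored by sampling uniformly when $Y=0$, and its proof then uses no property of the Gumbel distribution.

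Our counterexample is synthetic. The exact privacy of the unchanged mechanism on a particular embedding, such as GloVe, depends on all its pairwise distances, and we have not computed it.

## Appendix A. Privacy Proofs

Throughout this appendix, the vocabulary is arbitrary and $\epsilon$ is admissible.

**Lemma 1.** *Suppose a mechanism $N$ processes words independently and $\Pr[N(w)=u]\ge e^{-L}$ for all $w,u\in\mathcal W$. Then $N$ is $(L/\Delta_0)d_\chi$-private.*

*Proof.* For words $w\ne w'$ we have $d(w,w')\ge\Delta_0$, so

$$\Pr[N(w)=u]\le1\le e^{Ld(w,w')/\Delta_0}\Pr[N(w')=u].$$

For $w=w'$ the two outer expressions are equal. Multiply over the positions of the string. ∎

### A.1 The Repaired Mechanism

**Theorem 1.** *The mechanism $M'$ is $(2\log n/\Delta_0)d_\chi$-private, and hence $\epsilon d_\chi$-private.*

*Proof.* Every word is output with probability at least $\Pr[Y=0]/n=n^{-2}$. Apply Lemma 1, and note that $2\log n\le\epsilon\Delta_0$ by (2). ∎

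### A.2 The Unchanged Mechanism

**Theorem 2.** *With clipped or conditioned noise, $M$ is $(L/\Delta_0)d_\chi$-private for*

$$L=1+2\log n+2a+\kappa.$$

*In particular, $M$ is always $(\epsilon+\kappa/\Delta_0)d_\chi$-private. It is $\epsilon d_\chi$-private if $\kappa\le2\alpha\Delta_0$, and hence if $\alpha\Delta_0\ge0.35\,n$.*

*Proof.* Fix an input $w$ and an output $u$. Work on the event $K=n$, which by (3) costs a factor of at most $n$. Let $p_v=\Pr[s_v>0]$. Then $p_w\ge\frac12$, and $p_v\ge1-q\ge\frac12$ for $v\ne w$. Thus

$$\prod_{v\ne u}p_v\ge\tfrac12(1-q)^{n-1}=\tfrac12e^{-\kappa}.$$

*Clipped noise.* With probability $F(-\Delta)=e^{-a}$ we have $g_u=-\Delta$, and so $s_u\le0$. Then $u$ wins if all other scores are positive. Hence

$$\Pr[M(w)=u]\ge\frac1n\cdot e^{-a}\cdot\frac{e^{-\kappa}}2\ge e^{-L}.$$

*Conditioned noise.* We replace the atom at $-\Delta$ by a short interval. By (1), the largest and smallest values of $f$ on $[-\Delta,\Delta]$ have ratio $f(0)/f(-\Delta)=e^{a-1}/a$, which is at most $R:=e^{a-1}$. On this interval the density of $g$ has average $1/(2\Delta)$, so it lies between $1/(2\Delta R)$ and $R/(2\Delta)$. With $h=\Delta/(nR)$, we get

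$$\Pr[s_u\le h]\ge\Pr[g\le-\Delta+h]\ge\frac1{2nR^2},$$

$$\Pr[s_v>h]\ge p_v-\frac1{2n}\ge\Big(1-\frac1n\Big)p_v.$$

The word $u$ wins if its score is the only one that is at most $h$. Since $(1-1/n)^{n-1}\ge1/e$,

$$\Pr[M(w)=u]\ge\frac1n\cdot\frac1{2nR^2}\cdot\frac1e\cdot\frac{e^{-\kappa}}2=\frac e4\,n^{-2}e^{-2a-\kappa}\ge e^{-L}.$$

In both cases, Lemma 1 gives the first assertion. By $2a\le1+a^2$ and (2), we have $L\le\epsilon\Delta_0+\kappa-2\alpha\Delta_0$. Together with $\kappa\le n\log2<0.7n$, this gives the others. ∎

### A.3 Untruncated Noise

**Theorem 3.** *With untruncated noise, $M$ is $(L/\Delta_0)d_\chi$-private for $L=(1+a)\log n$. In particular, it is $\epsilon d_\chi$-private if $n\le900{,}000$.*

*Proof.* Fix $w$ and $u$, condition on $K=n$, and put $m=\min_{v\ne u}g_v$. The word $u$ wins if $g_u<m-\Delta$. By symmetry, $\mathbb E F(m)=\Pr[g_u<m]=1/n$. Since $F(x-\Delta)=F(x)^a$, Jensen's inequality gives

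$$\Pr[g_u<m-\Delta]=\mathbb E\big[F(m)^a\big]\ge n^{-a}.$$

By (3), $\Pr[M(w)=u]\ge n^{-1-a}$, and Lemma 1 applies.

By (2), $L\le\epsilon\Delta_0$ whenever $\log n\le(2+3a^2)/(a-1)$. Finally,

$$\frac{2+3a^2}{a-1}=6+3(a-1)+\frac5{a-1}\ge6+2\sqrt{15}>13.74>\log 900{,}000.\qquad∎$$

## Appendix B. Counterexample and Sharpness

For $n\ge4$, let $e_0,\dots,e_{n-3}$ be an orthonormal basis of $\mathbb R^{n-2}$. Let $\mathcal W_n$ consist of the $n$ words

$$w=0,\qquad w'=e_0,\qquad u=2e_0,\qquad v_i=\tfrac14\big(e_0+\sqrt{15}\,e_i\big)\quad(1\le i\le n-3).$$

Their distances are

$$d(w,w')=d(w',u)=d(w,v_i)=1,\qquad d(w,u)=d(u,v_i)=2,$$

$$d(w',v_i)=\sqrt{3/2},\qquad d(v_i,v_j)=\sqrt{15/8}\quad(i\ne j).$$

Thus $\Delta_0=1$, $\Delta=2$ and $\epsilon=2+2\log n+3\alpha$. Fixing $\alpha>1$ fixes $b$, $a$ and $q>0$ independently of $n$.

**Theorem 4.** *Consider $M$ on the vocabulary $\mathcal W_n$.*

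1. *With clipped or conditioned noise, the Claim fails for $n=300$ and $\alpha=e$.*
2. *With clipped or conditioned noise and any fixed $\alpha>1$, the least $\epsilon^*$ for which $M$ is $\epsilon^*d_\chi$-private satisfies $\epsilon^*=\kappa+O(\log n)=\Theta(n)$.*
3. *With untruncated noise and $\alpha=256\log4$, the Claim fails for all sufficiently large $n$.*

*Proof.* We compare the probabilities of the output $u$ on the inputs $w'$ and $w$, which are at distance $1$.

On input $w'$ with $K=3$, the candidates are exactly $w',w,u$. The word $u$ is the unique winner if $g_u\le-1$, $g_{w'}>0$ and $g_w>0$. For all three kinds of noise, therefore,

$$\Pr[M(w')=u]\ge\frac{(\log n)^3}{6n}\cdot\frac q4. \tag{4}$$

On input $w$, the word $u$ is the unique farthest word, so it is a candidate only when $K=n$. To win, it then needs

$$g_v\ge g_u+1\quad\text{for all } n-2 \text{ words } v\notin\{w,u\}. \tag{5}$$

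For clipped or conditioned noise, $g_u\ge-2$, so (5) forces each of these $g_v$ to be at least $-1$. There is no atom at $-1$, and hence

$$\Pr[M(w)=u]\le(1-q)^{n-2}. \tag{6}$$

*Part 1.* Here $\epsilon=2+2\log300+3e<22$. Since $W(4e)>1=\log\alpha$, we have $b=4$. For clipped and conditioned noise, respectively,

$$q=F(-1)=0.276\ldots,\qquad q=\frac{F(-1)-F(-2)}{F(2)-F(-2)}=0.239\ldots$$

In both cases $q>1/5$, so (4) and (6) give

$$\Pr[M(w')=u]>0.005>e^{-6},\qquad \Pr[M(w)=u]<(4/5)^{298}<e^{-66}.$$

The ratio exceeds $e^{60}$, whereas $e^{\epsilon d(w,w')}<e^{22}$.

*Part 2.* Dividing (4) by (6) gives $\epsilon^*\ge\kappa-\log n-O(1)$. Theorem 2 gives $\epsilon^*\le\kappa+2\log n+O(1)$. Since $q>0$ is fixed, $\kappa=\Theta(n)$.

*Part 3.* Here $W(4\alpha)=4\log4<\log\alpha$, so $b=1/\log4$ and $F(x-1)=F(x)^4$. Let $m$ be the least of the $n-2$ noises $g_v$ in (5). Then $F(m)$ is the minimum of $n-2$ independent uniform variables on $[0,1]$, so

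$$\Pr[M(w)=u]\le\mathbb E\big[F(m)^4\big]=(n-2)\int_0^1t^4(1-t)^{n-3}\,dt=\binom{n+2}4^{-1}.$$

By (4), the likelihood ratio is $\Omega(n^3)$. The Claim would bound it by $e^\epsilon=e^{2+3\alpha}n^2$. ∎

## Appendix C. The Gap in the Original Proof

Xu et al. fix the noises of all candidates other than $u$ and consider the threshold $g^*$ below which $g_u$ wins. They use $g^*\ge-2\Delta$, which requires truncated noise. They also use $\Pr[g_u\le g^*]=F(g^*)$, which is the formula for untruncated noise. With truncation, this probability is zero whenever $g^*<-\Delta$.

Combining the two, they obtain

$$\Pr[M(w)=u\mid K=n]\ge\exp(-e^{2\Delta/b})\quad\text{for every }u.$$

No choice of noise law makes this valid in general. Summing over $u$ gives $n\le\exp(e^{2\Delta/b})$, which for $b=2\Delta$ already fails at $n=16$. Theorems 2 and 3 replace this estimate with bounds that account for the number of competing words.
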